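\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{method}{Algorithm}
\newcommand{\R}{\mathbb R}

\title{Asymptotic R-Quadratic Convergence for Minimax, Bilevel, and General Quantified Problems with Continuous Subanalytic Data on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies problems stated by inequalities, logical connectives, and any number of real quantifiers in terms of finitely many continuous subanalytic functions on a cube. Minimax, bilevel, and equilibrium problems belong to this class, as does the search for limiting stationary points. We construct one deterministic algorithm that uses only approximate values of the given functions and converges R-quadratically to a solution of every solvable problem of this kind, with boundedly many evaluations per iteration. Accuracy $\varepsilon$ thus costs $O(\log\log(1/\varepsilon))$ evaluations, without convexity, regularity at the solution, or any restriction on Polyak-\L ojasiewicz-Kurdyka (PLK) exponents. The result is asymptotic: its constants depend on the instance, the initial search may be very long, and there is no stopping test. For deterministic algorithms, we also show that the order $\log\log(1/\varepsilon)$ is optimal, that its coefficient must depend on the data, and that a PLK condition with a lower exponent cannot replace subanalyticity.
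\end{abstract}

\section{Introduction, Basic Definitions, and Discussions}

We ask how fast a solution to an optimization or equilibrium problem can be approached by an {\em explicit} algorithm, that is, by one which only evaluates the given functions and does arithmetic. For nonconvex and nonsmooth problems, convergence rates are usually derived from the following property, where $\partial\phi$ is the limiting subdifferential \cite{mor}.

\begin{definition}[\bf exponent PLK condition]
A lower semicontinuous (l.s.c.) function $\phi\colon\R^p\to\R\cup\{\infty\}$ satisfies the {\em PLK condition with exponent} $q\in[0,1)$ at $\bar x\in{\rm dom}\,\phi$ if there are $c,\eta>0$ such that
\[
{\rm dist}\big(0,\partial\phi(x)\big)\ge c\big(\phi(x)-\phi(\bar x)\big)^q
\quad\text{when }\ \|x-\bar x\|<\eta,\ \ 0<\phi(x)-\phi(\bar x)<\eta .
\]
Following \cite{bmmn}, the exponents $q\in(0,1/2)$ are called {\em lower}.
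\end{definition}

Building on \cite{abs}, Bento, Mordukhovich, Mota, and Nesterov \cite{bmmn} studied sequences with the sufficient decrease property $({\cal H}1)$ in which a subgradient is bounded by a multiple of the step length. The subgradient is taken at the new iterate in their condition $({\cal H}2)$ and at the old one in $({\cal H}3)$. Under lower exponents, they obtained finite or superlinear convergence for $({\cal H}2)$; see also \cite{qp}. For $({\cal H}3)$, they showed that no sequence can keep moving forever. The model for $({\cal H}2)$ is the proximal algorithm, each step of which is itself a minimization problem. Their superlinear rate is therefore counted in {\em implicit} steps, and it is natural to ask what remains when every function evaluation is counted.

The steps are not the only implicit objects in this theory. Its extended-real-valued objectives often come from inner optimization problems and cannot be evaluated. Its targets, the $M$-stationary points $0\in\partial\phi(\bar x)$ and their symmetric and Clarke counterparts, are defined by nested limits. So are the PLK exponents. We treat all these objects together in the following framework, where $I:=[0,1]$ and $s_+:=\max\{s,0\}$.

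\begin{definition}[\bf quantified problems]\label{def:problem} $\,$

{\bf(i)} The {\em data} are continuous functions $f_1,\ldots,f_m\colon I^n\to\R$, extended to $\R^n$ by composition with the projection onto $I^n$. They are {\em subanalytic} if their graphs over $I^n$ are subanalytic subsets of $\R^{n+1}$.

{\bf(ii)} A {\em term} is built from variables and rational constants by finitely many uses of $+$, $-$, $\times$, the minimum and maximum of two numbers, the roots $s\mapsto s_+^{1/N}$, and the symbols $f_i$.

{\bf(iii)} A {\em formula} $\Phi(x)$, with free variables $x\in\R^p$, is built from inequalities between terms by finitely many logical connectives and quantifiers $\exists,\forall$ over $\R$. For given data, a {\em solution} is a point at which $\Phi$ is true.

{\bf(iv)} An {\em oracle} receives a rational point $u$ and a positive integer $b$. For each $i$, it returns an integer multiple of $2^{-b}$ lying within $2^{-b}$ of $f_i(u)$.
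\end{definition}

A typical instance is the pessimistic bilevel problem of minimizing
\begin{equation}\label{pess}
\phi(x):=\max\big\{f_1(x,y)\;\big|\;y\in{\rm argmin}\,f_2(x,\cdot)\big\},
\end{equation}
with $x$ and $y$ ranging over cubes. This objective may be discontinuous, and finitely many values of the data do not in general determine $\phi(x)$ even approximately.

Our main result, Theorem~\ref{main}, provides a single algorithm whose only inputs are $\Phi$ and an oracle. If the data are continuous and subanalytic and $\Phi$ has a solution, then the iterates converge to a solution $\bar x$ with
\[
\|x^k-\bar x\|\le C\,2^{-c2^k},
\]
and each iteration makes at most $C$ oracle calls. The constants depend on the instance and are not estimated. The algorithm starts with an exhaustive search, so this is a statement about asymptotic complexity and not a practical proposal.

The closest results we know of concern problems with a single level. Charisopoulos and Davis \cite{cd} obtained a superlinear subgradient method for sharp semismooth functions with known optimal value. Gebken and Ulbrich \cite{gu} obtained superlinear rates from higher-order cutting-plane models and a bound on the growth order. Karapetyants, Kolmogorov, and Zapata \cite{kkz} gave a superlinear homotopy endgame for polynomial systems of corank one. These methods are far more concrete than ours, but they evaluate the objective or the residual directly. This is what alternating quantifiers prevent.

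The proof occupies three sections. Section~\ref{sec:red} uses \L ojasiewicz inequalities to express a solution through {\em min-max values}, and to replace $\Phi$ by a sufficient condition whose failure can be detected. Section~\ref{sec:path} shows that each min-max value is the endpoint of a path of {\em regular zeros} of an explicit system. Section~\ref{sec:alg} follows these paths and proves the main theorem. Section~\ref{sec:spec} specifies it for hierarchical problems, stationary points, and PLK exponents. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:end} lists open questions.

We call a set or a mapping {\em tame} if it is globally subanalytic. For subanalytic data, all terms are continuous tame functions. Throughout the paper,
\[
\omega_N(s):=\big(\min\{s_+,1\}/2\big)^N .
\]
The following known facts are used; see \cite{bm,vdd,vdm,val}.

\begin{itemize}
\item[$({\cal S}1)$] Sets defined from tame sets by connectives and real quantifiers are tame. Tame subsets of $\R$ are finite unions of points and intervals. Tame set-valued mappings have tame selections.

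\item[$({\cal S}2)$] If $A\ne\emptyset$ is tame, then $\dim({\rm cl}\,A\setminus A)<\dim A$. A tame function on an open set is $C^2$ outside a closed nowhere dense tame set. A tame set $Z\subset\R^{j-1}\times\R$ with empty interior is nowhere dense, and so is the set of $x\in\R^{j-1}$ over which $Z$ has an infinite fiber.

\item[$({\cal S}3)$] {\em Uniform exponents} \cite{mil}. For a tame function $\theta(x,t)$, there is an integer $N$, independent of $x$, with the following property: if $\theta(x,t)>0$ for all small $t>0$, then $\theta(x,t)>t^N$ for all small $t>0$. The meaning of ``small'' may depend on $x$. In particular, a positive nondecreasing tame function on $(0,1]$ exceeds $\omega_N$ for all large $N$.

\item[$({\cal S}4)$] {\em \L ojasiewicz inequality.} If $u,v\ge0$ are continuous tame functions on a cube and $v$ vanishes wherever $u$ does, then $\omega_N(v)\le u$ for all large $N$. Continuous tame functions are H\"older continuous on compact sets.

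\item[$({\cal S}5)$] {\em Puiseux theorem with parameters} \cite{paw}. Let $U\subset\R^j$ be open, $j\ge0$, and let $z\colon U\times(0,1)\to\R^d$ be bounded and tame. There are an integer $\nu\ge1$ and a closed nowhere dense tame set $Z$ such that $z(x,t^\nu)$, $t>0$, extends analytically around each point of $(U\setminus Z)\times\{0\}$.
\end{itemize}

\section{Reduction of Quantified Problems to Min-Max Values}\label{sec:red}

This section replaces an arbitrary formula by continuous objects. We first arrange that all variables range over $I$.

By introducing a quantified variable for each subterm, we may suppose that every elementary condition either compares two variables or equates a variable to a constant or to the result of one operation on variables. Write each variable $X\in\R$ as
\begin{equation}\label{chi}
X=\chi(x):=\frac{2x-1}{x(1-x)},\qquad 0<x<1 .
\end{equation}
After clearing denominators, the conditions without data become Boolean combinations of polynomial inequalities. The condition $W=f_i(X_1,\ldots,X_n)$ says that some $u\in I^n$ is the projection of $(\chi(x_1),\ldots,\chi(x_n))$ and satisfies $2w-1=w(1-w)f_i(u)$. Since $\chi$ is a locally Lipschitz bijection onto $\R$, it transfers solutions and convergence rates back to the original problem. Thus, {\em through Section~\ref{sec:alg}, all variables of formulas range over $I$.}

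\begin{definition}[\bf min-max expressions]
An {\em expression} has the form
\begin{equation}\label{expr}
E(x)=\mathop{Q_1}_{y_1\in I}\cdots\mathop{Q_r}_{y_r\in I}\ h(x,y),\qquad Q_j\in\{\min,\max\},\quad r\ge0,
\end{equation}
where $h$ is a term. It is {\em nonnegative} if $E\ge0$ on the cube for all data. The value of an expression without free variables is a {\em min-max value}.
\end{definition}

Expressions are continuous, and their graphs are given by formulas. Negation exchanges the two kinds of extrema, and continuous nondecreasing functions commute with both. Hence, after renaming bound variables, expressions are closed under sums, differences, finite minima and maxima, positive rational multiples, roots, and $\omega_N$. They are also closed under extrema over $I$ and substitution of terms for free variables. These rewritings do not depend on the data.

The first lemma is an analog of the finiteness theorem for closed semialgebraic sets \cite[Section~2.7]{bcr}.

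\begin{lemma}[\bf closed solution sets]\label{closed}
Fix subanalytic data. If the solution set $A\subset I^p$ of a formula is closed, then it is the zero set of a nonnegative expression.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the class of sets of the form
\[
A=\big\{x\in I^p\;\big|\;a(x,y)=0<b(x,y)\ \text{ for some }y\in I^r\big\}
\]
with nonnegative expressions $a,b$. It contains $\{h\le0\}$ for each term $h$ and is closed under projections. It is closed under intersections as well: use separate variables $y$, the maximum of the two $a$'s, and the minimum of the two $b$'s.

To treat complements, put
\[
G(x,t):=\min_{y\in I^r}\max\{a(x,y),\,t-b(x,y)\},\qquad A_t:=\{x\in I^p\mid G(x,t)=0\}.
\]
Then $G\ge0$ is nondecreasing in $t$, and $A=\bigcup_{0<t\le1}A_t$. By $({\cal S}3)$, there is $N$ such that each $x\notin A$ satisfies $G(x,t)\ge st^N$ for some $s\in(0,1]$ and all $t\in I$. No point of $A$ has this property. Therefore
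\[
I^p\setminus A=\Big\{x\;\Big|\;\max_{t\in I}\big(st^N-G(x,t)\big)_+=0<s\ \text{ for some }s\in I\Big\}\in\Sigma .
\]
It follows that $\Sigma$ contains the solution set of every formula.

Now let $A\in\Sigma$ be closed. If $A=\emptyset$, take the expression $1$. Otherwise, for $s\in(0,1]$, let $\theta(s)$ be the supremum of those $t\in(0,1]$ for which every point of $A$ is within distance $s$ of $A_t$ in the maximum norm. A finite $s$-net of $A$ lies in some $A_t$, and so $\theta(s)>0$. Since $\theta$ is tame and nondecreasing, we have $\theta>\omega_N$ for a suitable $N$. The nonnegative expression
\[
\max_{s\in I}\ \min_{z\in I^p}\ \max\Big\{\|x-z\|_\infty-s,\ \min\big\{s,G(z,\omega_N(s))\big\}\Big\}
\]
vanishes exactly when $x$ is within distance $s$ of $A_{\omega_N(s)}$ for every $s\in(0,1]$. This holds on $A$ by the choice of $N$, and nowhere else because $A$ is closed.
\end{proof}

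The expression in Lemma~\ref{closed} depends on exponents that an algorithm does not know. The next lemma makes a wrong guess harmless. A {\em description} of $\Phi$ consists of an expression $\gamma$ without free variables, called the {\em guard}, and finitely many pairs $(a_i,b_i)$ of nonnegative expressions, such that {\em for all data} with $\gamma\le0$ we have
\begin{equation}\label{descr}
\Phi(x)\iff a_i(x)=0<b_i(x)\ \text{ for some }i .
\end{equation}

\begin{lemma}[\bf guarded elimination of quantifiers]\label{guard}
Given $\Phi$, one can effectively enumerate a family of its descriptions such that, for any subanalytic data, some member has $\gamma\le0$.
\end{lemma}
\begin{proof}
We proceed by induction on $\Phi$, using only disjunction, negation, and $\exists$. The inequality $h\le0$ is described by $\gamma=0$ and the pair $(h_+,1)$. For a disjunction, collect the pairs and take the maximum of the guards. For a negation, keep the guard and use the pairs
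\[
\Big(\max_{i\in S}b_i,\ \min_{i\notin S}a_i\Big),
\]
where $S$ runs over all sets of indices, $\max\emptyset:=0$, and $\min\emptyset:=1$.

An existential quantifier distributes over disjunctions. It thus suffices to describe
\[
A:=\{x\in I^p\mid a(x,y)=0<b(x,y)\ \text{ for some }y\in I\}
\]
for one pair $(a,b)$, and then to take the maximum of the old and new guards. Choose any expressions $e_1(x),\ldots,e_p(x)$ of the form $E_+$ and any positive integers $N,N'$. Put $e_0:=0$ and $e_{p+1}:=1$. For $i=1,\ldots,p+1$, define
\begin{align*}
c_i(x)&:=\min_{y\in I}\max\big\{a(x,y),\ \omega_N(e_i(x))-b(x,y)\big\},\\
\gamma_i&:=\max_{(x,y)\in I^{p+1}}\Big[\omega_{N'}\big(\min\{b,e_i,c_i\}\big)-\max\{a,e_{i-1}\}\Big].
\end{align*}

We claim that the pairs $(c_i,e_i)$ with the guard $\max_i\gamma_i$ describe $A$ for every such choice. If $c_i(x)=0<e_i(x)$, then some $y$ satisfies $a(x,y)=0$ and $b(x,y)\ge\omega_N(e_i(x))>0$, and so $x\in A$. Conversely, let $a(x,y)=0<b(x,y)$, and take the first $i$ with $e_i(x)>0$. Then $e_{i-1}(x)=0$, and $\gamma_i\le0$ forces $c_i(x)=0$. This verifies the claim. We enumerate all these choices.

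It remains to find a choice with all $\gamma_i\le0$ when the data are subanalytic. For $x\in A$, let
\[
T(x):=\max\{b(x,y)\mid y\in I,\ a(x,y)=0\}>0 .
\]
Starting with $Z_0:=I^p$, let $\Gamma_i$ be the graph of $T$ over $A\cap Z_{i-1}$, and put
\[
Z_i:=\{x\mid(x,0)\in{\rm cl}\,\Gamma_i\}.
\]
The sets $Z_i$ are closed, nested, and given by formulas. Since $Z_i\times\{0\}\subset{\rm cl}\,\Gamma_i\setminus\Gamma_i$, their dimensions strictly decrease by $({\cal S}2)$ until they become empty. Hence $Z_{p+1}=\emptyset$. By Lemma~\ref{closed}, we can choose $e_1,\ldots,e_p$ so that $Z_i$ is the zero set of $e_i$ for all $i=0,\ldots,p+1$.

For $s\in(0,1]$, consider
\[
\theta_i(s):=\min\Big\{1,\ \inf\{T(x)\mid x\in A\cap Z_{i-1},\ e_i(x)\ge s\}\Big\}.
\]
This number is positive, since otherwise compactness would give a point of $Z_i$ with $e_i\ge s$. By $({\cal S}3)$, we can choose $N$ with $\theta_i>\omega_N$ for all $i$. Then $T(x)\ge\omega_N(e_i(x))$, and therefore $c_i(x)=0$, whenever $x\in A\cap Z_{i-1}$ and $e_i(x)>0$. Thus $\min\{b,e_i,c_i\}$ vanishes wherever $\max\{a,e_{i-1}\}$ does. By $({\cal S}4)$, all $\gamma_i$ are nonpositive for large $N'$.
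\end{proof}

The two lemmas give the main result of this section.

\begin{theorem}[\bf tests and min-max solutions]\label{tests}
Given a formula $\Phi$, one can effectively enumerate expressions $E(x)$, called its {\em tests}, with the following properties.
\begin{itemize}
\item[\bf(i)] For all data and every test $E$, each $x\in I^p$ with $E(x)\le0$ is a solution.
\item[\bf(ii)] If the data are subanalytic and $\Phi$ has a solution, then $E(\bar x)\le0$ for some test $E$ and some $\bar x\in I^p$ whose coordinates are min-max values.
\end{itemize}
\end{theorem}
\begin{proof}
List the expressions $E=\max\{\gamma,a_i,1/N-b_i\}$ for all descriptions from Lemma~\ref{guard}, all their pairs, and all $N\ge1$. Assertion (i) follows from \eqref{descr}.

In the setting of (ii), Lemma~\ref{guard} gives a test for which the compact set $\{E\le0\}$ is nonempty. Let $\bar x$ be its lexicographically smallest point. Each singleton $\{\bar x_j\}$ is given by a formula, and so it is the zero set of a nonnegative expression $e$ by Lemma~\ref{closed}. By $({\cal S}4)$, we have $|s-\bar x_j|\le2e(s)^{1/N}$ on $I$ for some $N$. Consequently,
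\[
\bar x_j=\min_{s\in I}\big\{s+2e(s)^{1/N}\big\}.\qedhere
\]
\end{proof}

\section{Regular Paths to Min-Max Values}\label{sec:path}

The extrema in \eqref{expr} may be attained at kinks, on flat pieces, or at degenerate points. This section approaches each of them from both sides, through points where everything is smooth. Limits of regular systems also underlie Wilkie's theorem of the complement \cite{wil} for smooth data. Our data are merely continuous, and we use a finite-difference form of Fermat's rule.

\begin{definition}[\bf regular zeros]
A {\em system} $F(\lambda,z)$, with parameters $\lambda$ and unknowns $z\in\R^d$, is a list of $d$ terms. A zero $z$ of $F(\lambda,\cdot)$ is {\em regular} if $F$ is $C^2$ in all variables around $(\lambda,z)$ and $D_zF(\lambda,z)$ is invertible.
\end{definition}

\begin{theorem}[\bf existence of regular paths]\label{path}
Fix subanalytic data, and let $v$ be a min-max value. There are a system $F(t,z)$ and a mapping $z(t)$, analytic around $t=0$, such that $z_1(0)=v$ and $z(t)$ is a regular zero of $F(t,\cdot)$ for all small $t>0$.
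\end{theorem}
\begin{proof}
Write $v$ as in \eqref{expr}. Let $g_j\colon I^j\to\R$ result from taking the extrema over $y_{j+1},\ldots,y_r$. These functions are continuous and tame, with $g_r=h$ and $g_0=v$. We prove the following by downward induction on $j$.

\begin{itemize}
\item[$({\cal P}_j)$] There are finitely many open tame sets $U\subset I^j$ with dense union in $I^j$. Each of them carries a system $F(x,t,z)$ and a bounded tame mapping $z\colon U\times(0,1)\to\R^d$. For every $x\in U$, the point $z(x,t)$ is a regular zero of $F(x,t,\cdot)$ for all small $t>0$, and $z_1(x,t)\to g_j(x)$ as $t\downarrow0$.
\end{itemize}

For $j=r$, use $F=z-h(x)$ and $({\cal S}2)$. Assume $({\cal P}_j)$ with $j\ge1$, and write $g=g_j(x,y)$ with $x\in I^{j-1}$ and $y\in I$. Changing the signs of $g$ and $z_1$ if needed, we may suppose that $g_{j-1}=\min_yg$.

\smallskip\noindent
{\bf Step 1:} {\em local uniformity.} The threshold for $t$ in $({\cal P}_j)$ can be chosen as a positive tame function on $U$. Apply $({\cal S}2)$ to this function and $({\cal S}5)$ to $z$, and remove the exceptional sets from $U$. Each remaining point has a neighborhood on which $z(\cdot,t)$ is a $C^1$ family of regular zeros for all small $t$, and on which $z_1(\cdot,t)\to g$ in the $C^1$ norm.

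\smallskip\noindent
{\bf Step 2:} {\em the new open sets.} By $({\cal S}2)$, for all $x$ outside a nowhere dense tame set, the sets $U$ cover all but finitely many points of $\{x\}\times I$. For such $x$, let $y^*=y^*(x)$ be the {\em largest} minimizer of $g(x,\cdot)$. By $({\cal S}1)$, the following statements hold for small $\delta>0$.
\begin{itemize}
\item If $y^*<1$, then $\{x\}\times(y^*,y^*+\delta)$ lies in one set $U^+$, and $\partial_yg>0$ there.
\item If $y^*>0$, then $\{x\}\times(y^*-\delta,y^*)$ lies in one set $U^-$, and $\partial_yg\le0$ there.
\end{itemize}
Group the points $x$ according to the sets $U^\pm$ and to the three cases $y^*=0$, $y^*=1$, and $0<y^*<1$. The interiors of these finitely many tame groups have dense union. Fix one such interior $V$, and denote by $F^\pm,z^\pm$ the objects carried by $U^\pm$.

\smallskip\noindent
{\bf Step 3:} {\em a system with two small parameters.} Let $\eta(\tau)$ be the sum of $\tau$ and the modulus of continuity of $g$ at $\tau$. We construct a system $\widehat F(x,\tau,t,w)$ and a bounded box $W$ with the following property. For each $x\in V$, all small $\tau>0$, and all $t>0$ below a threshold depending on $(x,\tau)$,
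\begin{equation}\label{two}
\widehat F(x,\tau,t,\cdot)\ \text{ has a regular zero }w\in W\text{ with }\ |w_1-g_{j-1}(x)|\le\eta(\tau).
\end{equation}
If $y^*=0$, take $\widehat F=F^+(x,\tau,t,w)$. If $y^*=1$, take $\widehat F=F^-(x,1-\tau,t,w)$.

In the remaining case, $({\cal S}3)$ gives $N$, independent of $x$, such that $g(x,y^*+\tau)-g(x,y^*)>\tau^N$ for small $\tau$. The continuous function $\Delta(y):=g(x,y+\tau)-g(x,y)$ then satisfies
\[
\Delta(y^*-\tau)\le0,\qquad\Delta(y^*)>\tau^N,\qquad\Delta'>0\ \text{ on }(y^*-\tau,y^*).
\]
Hence $\Delta(\hat y)=\tau^N$ at some point $\hat y$ of this open interval. With the unknowns $w=(w^-,w^+,y)$, let $\widehat F=0$ stand for
\begin{equation}\label{chord}
F^-(x,y,t,w^-)=0,\qquad F^+(x,y+\tau,t,w^+)=0,\qquad w_1^+-w_1^--\tau^N=0 .
\end{equation}
Keep $(x,\tau)$ fixed. By Step~1, the functions
\[
\Delta_t(y):=z_1^+(x,y+\tau,t)-z_1^-(x,y,t)
\]
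converge to $\Delta$ in $C^1$ around $\hat y$. For small $t$, there is therefore $y_t$ with $\Delta_t(y_t)=\tau^N$ and $\Delta_t'(y_t)>0$, and $y_t\to\hat y$. The point
\[
w=\big(z^-(x,y_t,t),\ z^+(x,y_t+\tau,t),\ y_t\big)
\]
solves \eqref{chord} and lies in a fixed box. At this point, $\widehat F$ is $C^2$ and the two blocks $D_zF^\pm$ of its Jacobian are invertible. Implicit differentiation shows that the Schur complement of these blocks equals $\Delta_t'(y_t)\ne0$. Thus the zero is regular. Finally, $w_1\to g(x,\hat y)$ as $t\downarrow0$, and $|\hat y-y^*|<\tau$. This gives \eqref{two}.

\smallskip\noindent
{\bf Step 4:} {\em merging the parameters.} Let $\theta(x,\tau)$ be the supremum of those $t'\in I$ for which \eqref{two} holds for all $t\in(0,t')$. This function is tame by $({\cal S}1)$ and positive for small $\tau$. By $({\cal S}3)$, there is $M$, independent of $x$, such that $\theta(x,\tau)>\tau^M$ for small $\tau$. Take the system $\widehat F(x,\tau,\tau^M,w)$ and a tame selection of the zeros in \eqref{two}, extended by $0$ where none exists. They verify $({\cal P}_{j-1})$ on $V$.

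\smallskip
The theorem now follows from $({\cal P}_0)$ and $({\cal S}5)$, after replacing $t$ by $t^\nu$.
\end{proof}

\begin{example}[\bf a path for a lower exponent]
Let $h(y)=\bar y-y$ for $y<\bar y$ and $h(y)=(y-\bar y)^{3/2}$ for $y\ge\bar y$, where $\bar y\in(0,1)$ is unknown. This is a translate of the function in \cite[Example~2]{bmmn}, with PLK exponent $1/3$. For $N=2$ and $\tau=t^2$, system \eqref{chord} reduces to $h(y+t^2)-h(y)=t^4$. Its solution
\[
y(t)=\bar y-t^3+\tfrac52t^4+O(t^5)
\]
is regular for small $t>0$ and analytic at $t=0$, although $h$ has a kink at $\bar y$.
\end{example}

\section{Global Convergence and Convergence Rates}\label{sec:alg}

The region where Newton's method converges to $z(t)$ may shrink as $t\downarrow0$, but only like a power of $t$. Extrapolation of sufficiently high fixed order therefore permits a jump from $t$ to $t^2$. Extrapolating a homotopy path to a singular endpoint is the idea of the power series endgame of Morgan, Sommese, and Wampler \cite{msw}.

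To {\em evaluate a term at precision} $\eta$ means to perform each of its operations, including oracle calls, with error at most $\eta$. For subanalytic data and arguments in a fixed bounded set, $({\cal S}4)$ shows that the total error is $O(\eta^\alpha)$ for some $\alpha\in(0,1]$.

A {\em plan} consists of a system $F(t,z)$ with $z\in\R^d$, positive integers $L$ and $H$, a number $t_0\in\{1/2,1/4,\ldots\}$, and rational vectors $w_1,\ldots,w_D\in\R^d$, where $D:=2L+1$. Plans are finite objects and can be enumerated.

\begin{method}[\bf path following]\label{alg1}
Stage $k=0,1,\ldots$ of a plan uses $t:=t_0^{2^k}$ and evaluates $F$ at precision $t^H$. The computed values are denoted by $\widetilde F$. Each new vector $w_i$ is rounded to integer multiples of $t^H$.
\begin{enumerate}
\item For each $i=1,\ldots,D$ and successively for $l=L,\ldots,D-1$, put $\delta:=t^l$ and replace $w_i$ by $w_i-A^{-1}\widetilde F(it,w_i)$. Here the $j$th column of $A$ is
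\[
\big(\widetilde F(it,w_i+\delta{\bf e}_j)-\widetilde F(it,w_i)\big)/\delta,
\]
where ${\bf e}_j$ is the $j$th unit vector.
\item Form the polynomial mapping $P$ of degree less than $D$ with $P(it)=w_i$ for all $i$. Output the first coordinate $v^k$ of $P(0)$.
\item Replace each $w_i$ by $P(it^2)$.
\end{enumerate}
The plan {\em fails} if some $A$ is singular or some $w_i$ has norm greater than $H$.
\end{method}

\begin{lemma}[\bf quadratic convergence along a path]\label{follow}
Fix subanalytic data and a min-max value $v$. There is a plan which, for every oracle, never fails and satisfies $|v^k-v|\le2^{-2^k}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Take $F$ and $z$ from Theorem~\ref{path}. For small $t>0$, consider the numbers $\varrho\in(0,1]$ such that $F(t,\cdot)$ is $C^2$ on the ball $B(z(t),\varrho)$ and
\begin{equation}\label{cond}
\|D_z^2F(t,\cdot)\|\le1/\varrho\ \text{ on this ball},\qquad\|D_zF(t,z(t))^{-1}\|\le1/\varrho .
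\end{equation}
Their supremum is a positive tame function of $t$. By $({\cal S}3)$, there is $K$ such that $\varrho=t^K$ is admissible for all small $t$. Put $L:=2K+2$ and $D:=2L+1$. For small $t$, the radius $t^K$ is also admissible at each node $it$, $1\le i\le D$.

Choose $H>\|z(0)\|+1$ with $\alpha H\ge2D$, where $\alpha$ is the error exponent of $F$ around $(0,z(0))$. Evaluation and rounding errors are then $O(t^{2D})$. All implied constants below are independent of $t$ and of the oracle.

Suppose that a stage starts with
\begin{equation}\label{inv}
\|w_i-z(it)\|\le t^L,\qquad i=1,\ldots,D .
\end{equation}
Consider an update in Step~1 with $\|w_i-z(it)\|\le\delta=t^l$, and write $J:=D_zF(it,z(it))$. Taylor's formula and \eqref{cond} give
\[
\widetilde F(it,w_i)=J\big(w_i-z(it)\big)+O(t^{-K}\delta^2),\qquad A=J+O(t^{-K}\delta).
\]
Since $\|J^{-1}\|\,\|A-J\|=O(t^{l-2K})=O(t^2)$, the matrix $A$ is invertible for small $t$, with $\|A^{-1}\|\le2t^{-K}$. The error after the update and rounding is
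\[
O(t^{2l-2K})+O(t^{2D})=O(t^{l+2}),
\]
which is at most $t^{l+1}$ for small $t$. Thus Step~1 ends with $\|w_i-z(it)\|\le t^D$.

The Lagrange basis polynomials for the nodes $t,2t,\ldots,Dt$ are bounded on $[0,t]$ by a constant depending only on $D$. Since $z$ is analytic at $0$, the interpolation remainder formula yields
\[
\|P(s)-z(s)\|=O(t^D)=O(t^{2L+1}),\qquad0\le s\le t .
\]
For small $t$, this gives $|v^k-v|\le t$ and shows that Step~3 restores \eqref{inv} with $t^2$ in place of $t$. All vectors $w_i$ stay close to $z(0)$, so the plan does not fail. It remains to choose $t_0$ small enough and rational initial vectors satisfying \eqref{inv}.
\end{proof}

The right plans are unknown. We find them by enumeration and rejection, a principle going back to Gold \cite{gold}. The tests of Theorem~\ref{tests} make rejection possible. A {\em candidate} consists of a test $E$ for $\Phi$, one plan for each of the $p$ coordinates, and an integer $R\ge1$.

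\begin{method}[\bf general algorithm]\label{alg2}
Enumerate all candidates and run each one until it is rejected. One iteration consists of the following steps, where the stage number $k$ restarts at $0$ with each new candidate.
\begin{enumerate}
\item Run stage $k$ of the $p$ plans. If one of them fails, output $0$ and reject the candidate. Otherwise, output the projection $x^k$ of their results onto $I^p$.
\item Reject the candidate if $k\ge1$ and $\|x^k-x^{k-1}\|_\infty>2\cdot2^{-2^{k-1}}$.
\item Advance the current {\em audit} by one evaluation. Audits $l=1,2,\ldots$ run consecutively. Audit $l$ fixes the iterate $x$ that is current when it begins. It computes \eqref{expr} for the test $E$ with $I$ replaced by $\{0,1/l,\ldots,1\}$, evaluating $h(x,\cdot)$ at precision $2^{-l}$ at one grid point per iteration. Reject the candidate if the final result $E_l$ exceeds $R\,l^{-1/R}$.
\end{enumerate}
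For a formula over $\R$, the outputs are mapped back by \eqref{chi}, with an arbitrary fixed value used outside the open cube.
\end{method}

We can now prove the main result of the paper.

\begin{theorem}[\bf R-quadratic convergence for quantified problems]\label{main}
Let the data be continuous and subanalytic on $I^n$, let the formula $\Phi$ have a solution, and fix an oracle. Then the outputs $x^k$ of Algorithm~{\rm\ref{alg2}}, numbered consecutively, converge to a solution $\bar x$. Moreover, there are $C,c>0$, depending on $\Phi$, the data, and the oracle, such that the following hold for all $k$.
\begin{itemize}
\item[\bf(i)] We have $\|x^k-\bar x\|\le C\,2^{-c2^k}$.
\item[\bf(ii)] Iteration $k$ uses at most $C$ oracle calls, arithmetic operations, and approximate root extractions, on rational numbers with at most $C2^k$ binary digits.
\end{itemize}
In particular, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ oracle calls, each asking for $O(\log(1/\varepsilon))$ digits.
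\end{theorem}
\begin{proof}
We begin with an estimate for audits. Suppose that the stage outputs of a candidate satisfy $\|x^k-\bar x\|_\infty\le4\cdot2^{-2^k}$ for some $\bar x\in I^p$. Audit $l$ begins at a stage $k\ge l-1$, so its point is within $4/l$ of $\bar x$. The term $h$ is H\"older continuous on the cube, and taking extrema does not increase uniform errors. Hence
\begin{equation}\label{audit}
|E_l-E(\bar x)|\le C_0\,l^{-\alpha},\qquad l\ge1,
\end{equation}
where $C_0,\alpha>0$ depend only on $E$ and the data.

Next we show that some candidate is never rejected. Take $E$ and $\bar x$ from Theorem~\ref{tests}(ii), the plans from Lemma~\ref{follow} for the coordinates of $\bar x$, and $R\ge\max\{C_0,1/\alpha\}$. These plans do not fail and give $\|x^k-\bar x\|_\infty\le2^{-2^k}$, so Step~2 never rejects. Step~3 never rejects either, by \eqref{audit} and $E(\bar x)\le0$.

Consequently, after finitely many iterations the algorithm stays with one candidate forever. This may be a different candidate from the one just described. By Step~2, its stage outputs converge to some $\bar x\in I^p$ with
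\[
\|x^k-\bar x\|_\infty\le\sum_{i\ge k}2\cdot2^{-2^i}\le4\cdot2^{-2^k}.
\]
It passes all its audits, and so \eqref{audit} gives $E(\bar x)\le R\,l^{-1/R}+C_0l^{-\alpha}$ for every $l$. Thus $E(\bar x)\le0$, and $\bar x$ is a solution by Theorem~\ref{tests}(i). The iteration number now differs from the stage number by a constant, which verifies (i).

Each stage of the final candidate has a fixed number of operations. The same is true for one step of an audit, if the grid is traversed lexicographically and only the running extrema are stored. The vectors $w_i$ are bounded by $H$ and rounded to $O(2^k)$ digits, and the linear systems have a fixed size. All numbers therefore have $O(2^k)$ digits. Increasing $C$ to cover the finitely many earlier iterations gives (ii).
\end{proof}

\begin{remark}[\bf scope of the result] $\,$
\begin{itemize}
\item[\bf(i)] Solvability need not be known in advance. The formula
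\[
\big[s=1\text{ and }\Phi(x)\big]\ \text{ or }\ \big[s=0\text{ and }\Phi\text{ has no solution}\big]
\]
is always solvable. The integer nearest to the computed $s$ eventually tells which case occurs.
\item[\bf(ii)] The algorithm does not know when the last rejection has happened. A stopping test is impossible even for global minimization, since a piecewise linear dip can be hidden between finitely many evaluation points.
\item[\bf(iii)] No decrease of any objective is asserted. In particular, Theorem~\ref{main} says nothing against the rates known for sequences satisfying $({\cal H}1)$.
\end{itemize}
\end{remark}

\section{Specifications of the General Algorithm}\label{sec:spec}

In this section, the data are continuous and subanalytic on a cube. A function $\phi\colon\R^p\to\R\cup\{\infty\}$ is {\em given by a formula} if its epigraph is the solution set of a known formula.

\subsection{Hierarchical and Equilibrium Problems}

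\begin{corollary}[\bf objectives that cannot be evaluated]\label{hier}
If $\phi$ is given by a formula and attains a finite minimum, then a global minimizer can be computed with the rate and cost of Theorem~{\rm\ref{main}}. The same holds for a Nash equilibrium, when one exists, of a game with finitely many players whose costs and strategy sets are given by formulas.
\end{corollary}
\begin{proof}
If $\Psi(x,r)$ defines the epigraph, then the minimizers are the solutions of
\[
\exists r\ \Big[\Psi(x,r)\ \text{ and }\ \forall x',r'\ \big(\Psi(x',r')\Rightarrow r\le r'\big)\Big].
\]
Equilibria are defined by a conjunction of such conditions, one for each player.
\end{proof}

Corollary~\ref{hier} covers the bilevel objective \eqref{pess}, its optimistic version, and minimax problems with any number of levels. It also covers difference programs $g-h$ with both components nonsmooth, under semi-infinite or equilibrium constraints given by formulas. Inner problems may be nonconvex and may have many solutions, and no constraint qualification is needed.

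\subsection{Stationary Points and PLK Exponents}

The convergence rates of descent methods depend on a PLK exponent, which is usually unknown. The next result recovers it from values of the data.

\begin{corollary}[\bf stationary points and their exponents]
Let $\phi$ be l.s.c., given by a formula, and have an $M$-stationary point. Then such a point $\bar x$ can be computed with the rate and cost of Theorem~{\rm\ref{main}}. Together with it, one can compute rational numbers that, from some iteration on, are {\em equal} to the smallest PLK exponent of $\phi$ at $\bar x$.
\end{corollary}
\begin{proof}
Writing the limits in the definition of $\partial\phi$ with quantifiers shows that its graph is given by a formula. For $x\in{\rm dom}\,\phi$ and $\rho,s>0$, put
\[
\mu_\rho(s):=\min\Big\{1,\ \inf\big\{\|v\|\;\big|\;v\in\partial\phi(x'),\ \|x'-x\|<\rho,\ \phi(x')=\phi(x)+s\big\}\Big\}.
\]
Tame l.s.c.\ functions satisfy the PLK inequality with a desingularizing function \cite{bdls}. This means that, for small $\rho$, we have $1/\mu_\rho\le\max\{1,\varphi'\}$ near $0$ with $\varphi'$ integrable. By $({\cal S}5)$, it follows that $\mu_\rho(s)\sim c_\rho s^{q_\rho}$, where $c_\rho>0$ and
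\[
q_\rho=\lim_{s\downarrow0}\frac{s\mu_\rho'(s)}{\mu_\rho(s)}\in\mathbb Q\cap[0,1).
\]
The tame function $\rho\mapsto q_\rho$ takes only rational values, so it equals a constant $\bar q(x)$ for small $\rho$. The PLK condition with exponent $q$ holds at $x$ exactly when $q\ge\bar q(x)$. The displayed limit shows that the graph of $\bar q$ is given by a formula.

Apply Theorem~\ref{main} to ``$0\in\partial\phi(x)$ and $q=\bar q(x)$''. At iteration $k\ge1$, round the computed $q$ to the nearest fraction with denominator at most $k$. Distinct fractions of this kind are at least $k^{-2}$ apart, so the result is $\bar q(\bar x)$ for all large $k$.
\end{proof}

One may add any further requirement expressed by a formula, for instance that $\bar x$ is not a local minimizer, provided such a point exists. Theorem~\ref{main} applies in the same way to the symmetric and Clarke stationary points considered in \cite{bmmn}. For the latter, the convex hull is expressed through Carath\'eodory's theorem.

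\section{Lower Bounds and the Role of Exponents}\label{sec:low}

The two results below use resisting oracles \cite{ny} and allow exact function values. The first shows that growth exponents, although absent from the order $\log\log(1/\varepsilon)$, must enter its coefficient. Its perturbations vanishing at earlier evaluation points follow the idea used for root finding in \cite{bww}.

\begin{theorem}[\bf optimality for minimax problems]\label{low1}
Fix an integer $K\ge1$ and a deterministic algorithm for minimizing $\phi(u):=\max_{(x,y)\in I^2}f(u,x,y)$ over $I$, which outputs $u_N$ after seeing $N$ values of $f$. There are a Lipschitz subanalytic $f$ on $I^3$ and $C>0$ such that $\phi$ has a unique minimizer $\bar u$, grows around it with order $K$, and
\[
|u_N-\bar u|\ge\exp\big(-C(1+1/K)^N\big)\quad\text{for all }N\ge1 .
\]
Thus accuracy $\varepsilon$ requires at least $K\ln\ln(1/\varepsilon)-O(1)$ evaluations.
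\end{theorem}
\begin{proof}
Consider the Banach algebra of real power series $g=\sum g_jx^j$ with norm $\|g\|:=\sum|g_j|2^j$. If $\|\psi-1/2\|\le1/4$, then $\psi$ is analytic around $I$, maps $I$ into $I$, and has $|\psi'|\le1/8$ there. Put $\bar u:=\psi(0)$ and
\[
f(u,x,y):=\min\big\{(x^K-|y-\psi(x)|)_+,\ |u-y|-2x\big\}.
\]
Let $\delta:=|u-\bar u|$. The choice $x=\delta/4$, $y=\psi(x)$ gives $\phi(u)\ge(\delta/4)^K$. On the other hand, $f(u,x,y)>0$ implies $2x<\delta+9x/8$, and so $\phi(u)\le(2\delta)^K$. This verifies the assertions about $\phi$.

We construct $\psi$ through nested sets $\{P+Bg\mid\|g\|\le1\}$ with polynomials $P,B$, starting from $P=1/2$ and $B=1/4$. There are two moves.
\begin{itemize}
\item To {\em avoid} $(a,b)$, replace $(P,B)$ by $(P\pm B/2,\,B/4)$, where the sign makes $|P(a)\pm B(a)/2-b|\ge|B(a)|/2$. Every remaining $\psi$ satisfies $|\psi(a)-b|\ge|B(a)|/4$, with the old $B$.
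\item To {\em fix} $a\in I$, multiply $B$ by $(x-a)/3$, which has norm at most $1$. Every remaining $\psi$ satisfies $\psi(a)=P(a)$.
\end{itemize}
Let $(u,a,b)$ be the $N$th evaluation point. If $|B(a)|\ge4a^K$, avoid $(a,b)$. Otherwise, $a>0$ and we fix $a$. In both cases, all remaining $\psi$ give the same value $f(u,a,b)$, which we return. After the algorithm outputs $u_N$, avoid $(0,u_N)$, and call the resulting second polynomial $B_N$.

Since $\|B_N\|\to0$, the closures of the nested sets have a common element $\psi$. It is consistent with all the answers and satisfies $|u_N-\psi(0)|\ge|B_N(0)|$.

Put $\beta_N:=-\ln|B_N(0)|$, which is nondecreasing in $N$. Let $m_N$ be the largest of $0$ and the numbers $-\ln a$ over the roots $a$ of $B_N$. Suppose that $a$ is fixed in round $N$. Then either $-\ln a\le m_{N-1}+\ln2$, or $a$ is less than half of every earlier root. In the latter case,
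\[
4a^K>|B_{N-1}(a)|\ge2^{-N}|B_{N-1}(0)| .
\]
Induction gives $m_N\le\beta_{N-1}/K+N+2$. Therefore
\[
\beta_N\le\beta_{N-1}+m_N+\ln16\le(1+1/K)\beta_{N-1}+N+5,
\]
and hence $\beta_N\le C(1+1/K)^N$.
\end{proof}

We finally return to the question about lower exponents raised in the introduction. By themselves, they do not give superlinear convergence to any deterministic explicit algorithm.

\begin{theorem}[\bf lower exponents do not replace subanalyticity]\label{low2}
For each $q\in(0,1/2)$, there is $\theta\in(0,1)$ with the following property. Consider any deterministic algorithm that successively chooses $y_N\in\R$ and receives $\phi(y_N)$ and $\partial\phi(y_N)$. There is a convex Lipschitz function $\phi$ on $\R$, satisfying the PLK condition with exponent $q$ at its unique minimizer $\bar x\in I$, such that $|y_N-\bar x|\ge\theta^N$ for all $N\ge1$.
\end{theorem}
\begin{proof}
Put $\kappa:=1/(1-q)>1$, and choose $\theta\in(0,1/10]$ with $\theta^{\kappa-1}\le1/4$. Let $I_0:=I$. Set $\phi=1$ at its endpoints, with slopes $-5$ and $5$ to its left and right.

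Suppose that $I_{N-1}=[a,a+\ell]$, where $\ell=\theta^{N-1}$. If $y_N\ge a+\ell/2$, let $I_N:=[a+\ell/5,\,a+\ell/5+\theta\ell]$. Otherwise, take the mirror image of this interval in $I_{N-1}$. Then ${\rm dist}(y_N,I_N)\ge\ell/5\ge\theta^N$. Set $\phi=\theta^{\kappa N}$ at the endpoints of $I_N$, and interpolate linearly on the two components of $I_{N-1}\setminus I_N$. This determines the answer at $y_N$. Finally, set $\phi(\bar x):=0$ at the common point $\bar x$ of the intervals.

The two components have lengths between $\ell/5$ and $4\ell/5$. With $c:=1-\theta^\kappa$, the absolute slopes on them lie between $\frac54c\,\ell^{\kappa-1}$ and $5c\,\ell^{\kappa-1}$. By the choice of $\theta$, these slopes do not increase toward $\bar x$, and so $\phi$ is convex. For $x\in I_{N-1}\setminus I_N$, we have $\phi(x)\le\ell^\kappa$ and
\[
{\rm dist}\big(0,\partial\phi(x)\big)\ge c\,\ell^{\kappa-1}\ge c\,\phi(x)^q .\qedhere
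\]
\end{proof}

\begin{remark}[\bf comparison with implicit descent]
Outputs can be included among the points $y_N$, which at most doubles their number. On the functions of Theorem~\ref{low2}, the proximal algorithm with a fixed parameter converges finitely or superlinearly by \cite[Theorem~3]{bmmn}. Under a lower exponent alone, implicit steps are thus strictly more powerful than deterministic evaluations. For continuous subanalytic data on a cube, Theorem~\ref{main} shows that evaluations suffice, whatever the exponent.
\end{remark}

\section{Conclusions}\label{sec:end}

Every solvable quantified problem with continuous subanalytic data on a cube has a solution whose coordinates are endpoints of regular paths of explicit systems, up to the change of variables \eqref{chi}. One algorithm reaches a solution of each such problem with $O(\log\log(1/\varepsilon))$ evaluations, with constants depending on the instance. This order is optimal for deterministic algorithms. The \L ojasiewicz inequality enters by removing quantifiers, certifying solutions, and bounding the conditioning along paths, while its exponents affect only the constants.

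Several questions remain open. The most important for computation is whether the enumeration in Algorithm~\ref{alg2} can be replaced by an adaptive construction of the systems \eqref{chord} for bilevel or difference programs. These systems may double in size with each variable, and we do not know when this is necessary. It would also be of interest to determine which rates are possible when the data involve logarithms or irrational powers at their singularities, where $({\cal S}5)$ fails.

\end{document}
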